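# Online Advertising with Precommitted Layouts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Nearest-Neighbor model of Aggarwal, Wang and Zhao, a page has $m$ ad slots in a metric space, and each displayed ad is discounted by its distance to the closest other ad. For values that factor into an advertiser term and a slot term, they draw the *layout*, the set of slots to be filled, at random before the bids arrive. This loses a factor $O(\log m)$ in welfare. We ask how much is lost, for the same factorized values, by a platform that prepares $p$ layouts and picks one after seeing the bids.

The worst-case loss is $\Theta(\sqrt m)$ with one layout and $\Theta(\log m/\log\log m)$ with two. The two layouts can be computed in expected polynomial time, and a coin flip between them is an asymptotically optimal lottery. For $2\le p\le(\log m)^{1/2-\epsilon}$, the loss is $\Theta_\epsilon(\log m/(p\log\log m))$. For $(\log m)^{C_0}\le p\le m$, with $C_0$ an absolute constant, it is $\Theta(\sqrt{\chi/\log(2\chi)})$, where $\chi=\log m/\log p$. Between these ranges our bounds differ by a factor $O(\log\log m)$. In particular, constant loss requires polynomially many layouts. The lower bounds for $p\ge2$ hold for equally weighted slots in the plane. The upper bounds for $p>2$ are existence results.

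## 1 Introduction

Ads that are displayed close together compete for attention. Aggarwal, Wang and Zhao [AWZ26] model this by placing the slots in a metric space and discounting each ad according to its neighbors. The best set of slots then depends on the bids. One dominant advertiser should have the page to itself, while many comparable advertisers may justify a crowded page.

Redesigning the page in every auction is expensive. For factorized values, [AWZ26, Section 3] therefore selects the slots in advance, which reduces the auction to sorting. A random layout gives an $O(\log m)$-approximation for arbitrary bids, and a constant approximation is possible for independent bids with known distributions. No lower bound for this approach is given there.

A platform could also keep several layouts and compare them once the bids are in, which still requires only sorting. This leads to our question: *how many layouts must a platform prepare to secure a given fraction of the optimal welfare?*

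### 1.1 Our Model

We use the factorized Nearest-Neighbor model of [AWZ26]. A *page* has at most $m$ slots, a metric $d$ of diameter at most $1$, and public slot weights $u_j\ge0$, scaled so that $\max_j u_j=1$. A *layout* is a nonempty set $S$ of slots, all of which will be filled. For $j\in S$, let
$$\delta(j,S)=\min_{j'\in S\setminus\{j\}}d(j,j'),\qquad z_j(S)=u_j\,\delta(j,S),$$
with $\delta(j,\{j\})=1$. An advertiser with private value $v$ gains $v\,z_j(S)$ from slot $j$.

There are $n\ge m$ advertisers, some possibly of value zero. Let $w_1\ge\dots\ge w_m\ge 0$ be the highest values, and put $w_{m+1}=0$. Let $T_k(S)$ be the sum of the $k$ largest numbers $z_j(S)$, or of all of them if $k>|S|$. Assigning advertisers in sorted order gives welfare
$$\mathsf{SW}(S,w)=\sum_{k=1}^m(w_k-w_{k+1})\,T_k(S).\tag{1}$$
Write $\mathsf{OPT}(w)=\max_S\mathsf{SW}(S,w)$ and $\mathsf{OPT}_k=\max_ST_k(S)$. Let $S^\circ$ consist of a single slot of weight $1$, so that $T_k(S^\circ)=1$ for all $k\ge1$.

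**Menus.** A *menu* $\mathcal M$ is a set of layouts chosen from the page alone. It has *ratio* $\rho$ if
$$\rho\cdot\max_{S\in\mathcal M}\mathsf{SW}(S,w)\ \ge\ \mathsf{OPT}(w)\quad\text{for every }w.$$
For a random menu we take the expectation of the left side. Let $\rho(m,p)$ be the best ratio attainable on every page by a deterministic menu of at most $p$ layouts.

**Conventions.** Logarithms are binary, $\ell=\log m$, and $\chi=\ell/\log p$. In asymptotic statements $m$ exceeds a large constant, which may depend on $\epsilon$ where $\epsilon$ appears. We have not optimized the constants.

### 1.2 Our Results

**One layout against two.** A second layout improves the guarantee exponentially.

**Result 1.1** (Informal Theorems 2.1, 2.2 and 5.1). *We have $\rho(m,1)=\Theta(\sqrt m)$ and $\rho(m,2)=\Theta(\log m/\log\log m)$. The latter is also the optimal ratio of a single random layout, and both guarantees are attained in expected polynomial time.*

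This improves the $O(\log m)$ bound of [AWZ26] to the best possible order. It also shows that their constant approximation needs independent bids. For correlated bids with a known distribution, the best fixed layout loses $\Theta(\log m/\log\log m)$ in the worst case.

**Larger menus.** For $2\le p\le m$, define
$$\Phi(m,p)=\frac{\ell}{p\log\ell}+\sqrt{\frac{\chi}{\log(2\chi)}}.$$

**Result 1.2** (Informal Theorems 3.1, 4.1 and 5.1). *There is an absolute constant $C_0$ such that, for every fixed $\epsilon\in(0,1/2)$,*
$$\rho(m,p)=\Theta(\Phi(m,p))\qquad\text{if }\ 2\le p\le\ell^{1/2-\epsilon}\ \text{ or }\ \ell^{C_0}\le p\le m.$$
*Between these ranges, $\rho(m,p)$ is $\Omega(\Phi)$ and $O(\Phi\log\ell)$. The lower bound holds even for random menus and unit-weight slots in the Euclidean plane.*

The loss thus falls in proportion to $1/p$ until $p$ is roughly $\sqrt{\log m}$, and very slowly afterwards. For a large constant $\alpha$, the number of layouts needed for ratio $\alpha$ is $m^{\Theta(1/(\alpha^2\log\alpha))}$. We leave open the exact order in the middle range, and we make no running-time claim for constructing menus with $p>2$.

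The proofs rest on a rounding lemma that merges several fractional layouts into one. Combined with proportional fairness, it yields a base layout that competes with all but a few scales of any other layout. Small menus handle the remaining scales one at a time, and large menus handle many at once.

### 1.3 Related Work

**Spatial ad allocation and diversity.** The closest work is [AWZ26], which already views bid-independent slot selection as simultaneous optimization. With unit values, the objective is sum-min diversity, also called remote-pseudoforest [BGMS16, MN23]. We take the fractional disk packing and the sample-and-delete rounding from [BGMS16, AWZ26]. Those papers bound the expectation of one objective, whereas we need one outcome that is good for many objectives. Auctions over a given set of page templates are studied in [BCKKK14], with a focus on equilibria.

**Portfolios.** For a single solution, simultaneous approximation reduces to top-$k$ sums [GM06]. Gupta, Moondra and Singh [GMS23] study menus, which they call portfolios, for norm minimization in scheduling and covering. They show that this reduction fails for portfolios of more than one solution. Rounding the weight vector as in [CS19] gives portfolios of polynomial size and constant ratio. Our results describe what happens below that size in the Nearest-Neighbor model.

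**Convex approximation.** Barvinok [Bar12] obtains a square-root trade-off for approximating symmetric convex bodies by polytopes with few vertices, which is analogous to the second term of $\Phi$. Our base layout uses the standard first-order condition of proportional fairness [Kel97].

## 2 An $O(\log m/\log\log m)$ Approximation with Two Layouts

This section treats the two smallest menus. The case of one layout is elementary, and its proof is in Appendix A.

**Theorem 2.1.** *For $m\ge3$, we have $\sqrt{m-1}\le\rho(m,1)\le\sqrt m$.*

**Theorem 2.2.** *Given a page, one can compute in expected polynomial time a layout $S$ such that, for every $w$,*
$$\mathsf{OPT}(w)\le O(\ell/\log\ell)\cdot\big(\mathsf{SW}(S,w)+\mathsf{SW}(S^\circ,w)\big).$$
*Hence the menu $\{S,S^\circ\}$ has ratio $O(\ell/\log\ell)$, and so does a uniformly random member of it.*

### 2.1 Merging Fractional Layouts

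We first pass from layouts to disks.

**Definition 2.3** (Disks and bundles). A *disk* $b=(j,r)$ has a slot $j$ as its center and a radius $r\in\{1/2\}\cup\{d(j,j')/2:j'\ne j\}$. It *covers* the slots at distance less than $r$ from $j$, and its *value* is $z_b=2ru_j\le1$.

A *bundle* is a nonnegative vector $x$ indexed by disks. Its *size* is $\sum_bx_b$, and its value is $\mathsf{Val}(x)=\sum_bx_bz_b$. Its *load* at a slot is the sum of $x_b$ over the disks covering that slot. A bound on load refers to every slot unless stated otherwise.

We use two facts throughout.

- **(D1)** A layout $Y$ defines disks $(j,\delta(j,Y)/2)$ of values $z_j(Y)$, for $j\in Y$. By the triangle inequality they cover no slot twice.
- **(D2)** Suppose that no disk of a nonempty family covers the center of another. Then the centers form a layout $S$, and the center $j$ of disk $b$ has $z_j(S)\ge z_b/2$.

**Lemma 2.4.** *Let $x^1,\dots,x^N$ be bundles, where $x^i$ has size at most a positive integer $k_i$. Suppose that, at the center of every disk they use, each bundle has load at most $\lambda$ and their sum has load at most $1$. Then one can find in expected polynomial time a layout $S$ with*
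$$\mathsf{Val}(x^i)\le64\,T_{k_i}(S)+2000(1+\lambda N)^2\qquad\text{for all }i.$$

We prove the lemma in Section 2.2, after deriving the theorem from it. Scaling a bundle down by $N$ makes room for $N-1$ others. It also makes the bundle $N$ times smaller, so that it is useful for a whole range of $k$.

*Proof of Theorem 2.2.* Let $N=O(\ell/\log\ell)$ be the least integer with $N^N\ge m$. For $i\in[N]$, solve a linear program to find a most valuable bundle of load at most $1$ and size at most $N^i$. By (D1), its value is at least $\mathsf{OPT}_{N^i}$.

Divide these bundles by $N$, and apply Lemma 2.4 with $\lambda=1/N$ and $k_i=N^{i-1}$. For $N^{i-1}\le k\le N^i$ we get
$$\mathsf{OPT}_k\le\mathsf{OPT}_{N^i}\le N\big(64\,T_k(S)+8000\,T_k(S^\circ)\big).$$
The theorem follows from (1). ∎

### 2.2 Proof of Lemma 2.4 via Second Moments

Put $v_i=\mathsf{Val}(x^i)$ and $\tau=2000(1+\lambda N)^2$. Discard the bundles with $v_i<\tau$. If none remains, any layout works. For each range $[2^a\tau,2^{a+1}\tau)$, keep only one bundle with value in that range, namely one with the smallest $k_i$. Now $\sum_i1/v_i\le2/\tau$, and it suffices to achieve $T_{k_i}(S)\ge v_i/32$ for the kept bundles. We treat disks of different bundles as distinct, and write $x_a$ for the coefficient of disk $a$ in its bundle.

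**Removing harmful disks.** Let $\mu_j(a)$ be the sum of $x_bz_b$ over the disks $b$ of bundle $j$ whose centers $a$ covers. The load bounds give
$$\sum_{a\text{ in bundle }i}x_a\mu_j(a)\le\lambda v_j,\qquad\sum_ax_a\mu_j(a)\le v_j.\tag{2}$$
Delete from bundle $i$ every disk $a$ with $\mu_j(a)>(2\lambda N/v_i)\,v_j$ for some $j$. By (2), the deleted part has size at most $v_i/2$, and hence value at most $v_i/2$. The symbols $v_j$ and $\mu_j$ keep their values from before the deletion.

**Sampling.** Sample each remaining disk $a$ independently with probability $x_a/2$, and let $\xi_a$ be its indicator. Write $a\to b$ if $a\ne b$ and $a$ covers the center of $b$. Retain a sampled disk $b$ if no sampled disk $a$ has $a\to b$. Let $S$ be the set of centers of retained disks. The retained value from bundle $j$ is at least
$$W_j=\sum_{b\text{ in bundle }j}z_b\,\xi_b\Big(1-\sum_{a\to b}\xi_a\Big),$$
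and $\mathbb E W_j\ge v_j/8$.

**Bounding the variance.** The polynomial $W_j$ is multilinear, with
$$\partial_eW_j=\mathbf 1[e\text{ in bundle }j]\,z_e(1-P_e)-Q_e,\qquad P_e=\sum_{a\to e}\xi_a,\quad Q_e=\sum_{b\text{ in bundle }j:\ e\to b}z_b\xi_b.$$
We have $\mathbb E(1-P_e)^2\le(1-\mathbb EP_e)^2+\mathbb EP_e\le1$ and $\mathbb EQ_e^2\le\mu_j(e)/2+\mu_j(e)^2/4$. The Efron–Stein inequality gives $\operatorname{Var}W_j\le\sum_e(x_e/2)\,\mathbb E(\partial_eW_j)^2$. By (2) and the deletion rule,
$$\operatorname{Var}W_j\le v_j+\frac{v_j}2+\frac14\sum_i\frac{2\lambda N}{v_i}\,\lambda v_j^2\le\frac32v_j+\frac{\lambda^2N}{\tau}v_j^2.$$

By Chebyshev's inequality, $\Pr[W_j<v_j/16]\le384/v_j+256\lambda^2N/\tau$. The same inequality shows that more than $k_j$ disks of bundle $j$ are sampled with probability at most $2/k_j\le2/v_j$. All these failure probabilities sum to at most $(772+256\lambda^2N^2)/\tau\le1/2$.

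If no failure occurs, (D2) gives $T_{k_j}(S)\ge W_j/2\ge v_j/32$ for every $j$. We can check this condition and resample until it holds. ∎

### 2.3 From a Menu to a Truthful Mechanism

Given any menu, choose the layout and assignment that maximize reported welfare, and charge VCG payments. The range of outcomes is independent of the bids, so this mechanism is maximal in its range and hence truthful [NR07]. If the numbers $z_j(S)$ are sorted in advance, the allocation takes $O(n\log n+pm)$ time.

## 3 Small Menus via Proportional Fairness

We now show that the loss initially falls in proportion to the size of the menu.

**Theorem 3.1.** *For every $p\ge2$, we have $\rho(m,p)=O(\ell/p+\sqrt{\ell/\log\ell})$. For fixed $\epsilon\in(0,1/2)$ and $2\le p\le\ell^{1/2-\epsilon}$, we have $\rho(m,p)=O_\epsilon(\ell/(p\log\ell))$.*

### 3.1 Decomposing the Welfare into Levels

An integer $t\ge0$ is a *level* of a layout $Y$ if $T_m(Y)\ge2^t$. Let $\kappa_t$ be the least $k$ with $T_k(Y)\ge2^t$. A layout $S$ *$\beta$-serves* this level if $\beta\,T_{\kappa_t}(S)\ge2^t$.

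**Claim 3.2.** *We have $\mathsf{SW}(Y,w)\le w_1+\sum_t2^tw_{\kappa_t}$, where $t$ ranges over the levels of $Y$. If $S$ $\beta$-serves every level in a set $H$, then $\sum_{t\in H}2^tw_{\kappa_t}\le2\beta\,\mathsf{SW}(S,w)$.*

*Proof.* For every $k$, summing geometric series gives
$$T_k(Y)\le1+\sum_{t:\,\kappa_t\le k}2^t\qquad\text{and}\qquad\sum_{t\in H:\,\kappa_t\le k}2^t\le2\beta\,T_k(S).$$
Multiply by $w_k-w_{k+1}$ and sum over $k$. ∎

Rank the disks of $Y$ by decreasing value. For a level $t\ge2$, its *block* consists of the disks with ranks in $(\kappa_{t-1},\kappa_t]$. Blocks are disjoint. Since every disk has value at most $1$, the block of level $t$ has value at least $2^t-(2^{t-1}+1)\ge2^{t-2}$.

For an integer $A\ge2$, let $N_A=\lfloor\log_Am\rfloor+1$. For $0\le i<N_A$, *window* $i$ is the interval $[A^i,A^{i+1})$. Define
$$y_i(Y)=\frac14\sum_{t\ge2:\ \kappa_t\text{ in window }i}2^t.$$

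**Lemma 3.3.** *Let $R$ be a set of windows and let $q\ge1$. There are bundles $x^i$, $i\in R$, of positive values $c_i$, such that $x^i$ has size at most $A^i$ and load at most $1$, their sum has load at most $q$, and every layout $Y$ satisfies*
$$\sum_{i\in R}\big(y_i(Y)/c_i-A\big)^+\le|R|/q.$$

*Proof.* Maximize $\sum_{i\in R}\ln\mathsf{Val}(x^i)$ subject to the size and load constraints. The feasible set is compact and contains a point with all values positive.

Given $Y$, let $J=\{i\in R:y_i(Y)>Ac_i\}$. Let $Y^i$ be the bundle formed by the blocks with $\kappa_t$ in window $i$. It has size at most $A^{i+1}$ and value at least $y_i(Y)$. By (D1), these bundles together have load at most $1$.

For small $\theta>0$, replace $x^i$ by $(1-A\theta)x^i+\theta Y^i$ if $i\in J$, and by $(1-\theta/q)x^i$ otherwise. The individual size and load bounds are preserved. The total load is at most $(1-\theta/q)q+\theta=q$. The derivative of the objective at $\theta=0$ must be nonpositive, so $\sum_{i\in J}(y_i(Y)/c_i-A)\le|R|/q$. ∎

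### 3.2 The Base Layout

Fix an integer $2\le\alpha\le\ell$. Apply Lemma 3.3 to all windows with $A=\alpha$ and $q=1$, obtaining values $c_i$. Put $h=N_\alpha/\alpha$. We single out two kinds of levels $t\ge2$ of a layout $Y$.

- A level is *low* if $2^t\le\ell^4$. In this case put $\gamma_t=1$.
- Otherwise put $\gamma_t=2^t/(8\alpha c_i)$, where $i$ is the window containing $\kappa_t$. The level is *heavy* if $\gamma_t>1$.

**Lemma 3.4.** *There is a layout $S^{\rm base}$ such that, for every $Y$ and $w$, we have $\sum_{t\text{ heavy}}\gamma_t\le h$ and*
$$\mathsf{SW}(Y,w)\le4\,\mathsf{SW}(S^\circ,w)+O(\alpha)\,\mathsf{SW}(S^{\rm base},w)+\sum_{t\text{ low or heavy}}2^tw_{\kappa_t}.$$

*Proof.* Suppose that window $i$ contains heavy levels, and let $\Gamma>1$ be the sum of their $\gamma_t$. Then $y_i(Y)/c_i-\alpha\ge2\alpha\Gamma-\alpha\ge\alpha\Gamma$. Lemma 3.3 now gives the first assertion.

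Let $S^{\rm base}$ come from Lemma 2.4 with $\lambda=1$. A level $t\ge2$ that is neither low nor heavy satisfies
$$2^t\le8\alpha c_i\le512\alpha\,T_{\kappa_t}(S^{\rm base})+O(\ell^3).$$
Since $2^t>\ell^4$, this level is $1024\alpha$-served. Levels $0$ and $1$ contribute at most $3w_1$, and $w_1=\mathsf{SW}(S^\circ,w)$. Claim 3.2 finishes the proof. ∎

### 3.3 Distributing the Windows among Layouts

To handle the heavy levels, we allow total load $q$ and spread it over $O(q)$ layouts.

**Lemma 3.5.** *Let $A\ge2$ be an integer, $R$ a set of windows, and $q$ a power of two. There are at most $2q-1$ layouts and numbers $c'_i>0$, $i\in R$, with the following properties.*

1. *For each $i\in R$, one of the layouts $S$ has $c'_i\le1152\,T_{A^i}(S)+36000(\ell+2)^2$.*
2. *Every layout $Y$ satisfies $\sum_{i\in R}(y_i(Y)/c'_i-A)^+\le2|R|/q$.*

*Proof.* We use induction on $q$. For $q=1$, combine Lemmas 3.3 and 2.4.

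For $q\ge2$, take the bundles of Lemma 3.3 and assign each independently to one of $q$ groups, uniformly at random. Mark a disk of $x^i$ if the other bundles in its group have total load more than $8$ at its center. That load has expectation at most $1$, so the disk is marked with probability at most $1/8$. Call $i$ *bad* if more than half of its value is marked. This has probability at most $1/4$. Fix an assignment whose set $R'$ of bad windows has size at most $|R|/4$.

Remove the bad bundles and all marked disks. In each group, the total load at the center of a remaining disk is at most $9$. Divide by $9$ and apply Lemma 2.4 to each group. For $i\notin R'$, set $c'_i$ to be the original value of $x^i$. Property 1 holds for these windows, and they contribute at most $|R|/q$ to the sum in property 2.

Apply the induction hypothesis to $R'$ with $q/2$. This adds at most $q-1$ layouts, and at most $4|R'|/q\le|R|/q$ to the sum. ∎

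### 3.4 Assembling the Menu

*Proof of Theorem 3.1.* Theorem 2.2 covers $p\le3$. Otherwise choose a power of two $q=\Theta(p)$ with $2q+2\le p$. Let $2\le\alpha\le\ell$ and $2\le A\le\sqrt\ell$ be integers, to be chosen below. The menu contains $S^\circ$, $S^{\rm base}$, the layouts of Lemma 3.5 for all $N_A$ windows, and one more layout $S^{\rm low}$.

To construct $S^{\rm low}$, put $N_0=\lceil4\log\ell\rceil$. For each $t\ge2$ with $2^t\le\min(\ell^4,\mathsf{OPT}_m)$, let $k_t$ be the least $k$ with $\mathsf{OPT}_k\ge2^t$. Take the best $k_t$ disks of a layout attaining $\mathsf{OPT}_{k_t}$, each with coefficient $1/N_0$. Lemma 2.4 gives a layout with $2^t\le N_0(64\,T_{k_t}(S^{\rm low})+8000)$ for all these $t$.

Fix $w$. Let $Y$ be an optimal layout, and let $W$ be the best welfare in the menu.

**Low levels.** Since $\kappa_t\ge k_t$, every low level of $Y$ is $O(\log\ell)$-served by $S^{\rm low}$ or by $S^\circ$. By Claim 3.2, these levels contribute $O(\log\ell)\,W$.

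**Heavy levels.** There are at most $h$ of them. Let $i(t)$ be the window, with base $A$, that contains $\kappa_t$. By Lemma 3.5,
$$G:=\sum_{t\text{ heavy}}\frac{2^t}{c'_{i(t)}}\le4\Big(\frac{2N_A}q+Ah\Big)=O(\ell^{3/2}).$$
Thus $c'_{i(t)}\ge\ell^4/G=\Omega(\ell^{5/2})$ for every heavy $t$, which absorbs the additive term in property 1. Some layout $S$ of the menu therefore has
$$c'_{i(t)}\,w_{\kappa_t}=O\big(T_{\kappa_t}(S)\,w_{\kappa_t}\big)=O(W).$$
The heavy levels contribute $O(GW)$ in total.

**Choosing the parameters.** By Lemma 3.4, the ratio is
$$O\Big(\alpha+\log\ell+\frac{\ell}{p\log A}+\frac{A\ell}{\alpha\log\alpha}\Big).$$
The first bound follows with $A=2$ and $\alpha=\lceil\sqrt{\ell/\log\ell}\rceil$. The second follows with $A=\lfloor\ell^\epsilon\rfloor$ and $\alpha=\lceil\ell/(p\log\ell)\rceil$, since the last term is then $O(\sqrt\ell)=O_\epsilon(\alpha)$. ∎

## 4 Large Menus via Sampling

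In this section we build menus in which one layout serves many heavy levels at once.

**Theorem 4.1.** *For every page and every integer $8\le\alpha\le\sqrt\ell$, there is a menu of ratio $O(\alpha)$ and size $\ell^{O(1)}\,m^{O(1/(\alpha^2\log\alpha))}$. Consequently, for an absolute constant $C_0$,*
$$\rho(m,p)=O\big(\sqrt{\chi/\log(2\chi)}\big)\qquad\text{whenever }\ \ell^{C_0}\le p\le m.$$

### 4.1 Reduction to a Covering Problem

We keep the notation of Section 3.2 and put
$$\nu=h/\alpha=\Theta\big(\ell/(\alpha^2\log\alpha)\big).$$
There are at most $4\log\ell\le h$ low levels. So the $\gamma_t$ of the low and heavy levels of any layout sum to at most $2h$.

**Cells.** A *cell* is a pair of integers $e=(t,s)$, with $2\le t\le\ell$ and $1\le s\le8h$, such that either $2^t\le\ell^4$, or $1<2^t/(8\alpha c_i)\le s$ for some window $i$. Its *level* is $t$ and its *weight* is $s_e=s$. Write $s(P)$ for the total weight of a set $P$ of cells.

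There are $O(\ell^2)$ cells, and at most $2N_\alpha s$ of them have weight $s$. With $\theta_e=4^{-s_e}/\alpha$, this gives
$$\sum_es_e\theta_e\le2h\sum_{s\ge1}s^24^{-s}\le2h.\tag{3}$$

**Requests.** Given $w$, take an optimal layout $Y$, and let $V$ be the sum of $2^tw_{\kappa_t}$ over its low and heavy levels. If $V>0$, put $\omega_t=8h\cdot2^tw_{\kappa_t}/V$ and
$$I=\{(t,\lfloor\omega_t\rfloor):\ t\text{ is low or heavy, and }\lfloor\omega_t\rfloor\ge\gamma_t\}.$$
We call $(Y,I)$ a *request*. The members of $I$ are cells with distinct levels. Rounding or omitting level $t$ loses weight at most $2\gamma_t$, so
$$4h\le s(I)\le8h.\tag{4}$$

A layout $S$ *satisfies* the request if there is $P\subseteq I$ with $s(P)\ge\nu/16$ such that $S$ $16$-serves the corresponding levels of $Y$. In that case, Claim 3.2 gives $V=O(\alpha)\,\mathsf{SW}(S,w)$.

**Lemma 4.2.** *For every distribution on requests, some layout satisfies the random request with probability at least $\ell^{-O(1)}2^{-O(\nu)}$.*

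The lemma is proved in Section 4.2. We first deduce the theorem.

*Proof of Theorem 4.1.* Whether a layout satisfies a request depends only on $I$ and the numbers $\kappa_t$. There are $2^{O(\ell^2)}$ possibilities for these data, and we keep one request for each possibility that occurs.

Repeatedly apply Lemma 4.2 to the uniform distribution on the unsatisfied requests, and add the resulting layout to the menu. After $\ell^{O(1)}2^{O(\nu)}$ rounds, all requests are satisfied. Adding $S^\circ$ and $S^{\rm base}$ gives ratio $O(\alpha)$ by Lemma 3.4.

For the last assertion, take $\alpha=\lceil C\sqrt{\chi/\log(2\chi)}\rceil$ for a large constant $C$. Then $\alpha\ge8$ and $\log\alpha\ge\frac14\log(2\chi)$, so $\nu=O(C^{-2}\log p)$. If $C$ and then $C_0$ are large enough, we have $\alpha\le\sqrt\ell$, and the menu has at most $p$ layouts. ∎

### 4.2 Proof of Lemma 4.2

Fix a distribution on requests. Let $\eta$ be the largest probability with which a single layout satisfies the random request.

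We will build a layout from the blocks of independent requests. This works unless the blocks that we need tend to cover one another. When they do, the overlaps predict many cells of the request, and the following claim applies.

**Claim 4.3.** *If a set $P$ of cells has $s(P)\ge\nu/2$, then $\Pr[P\subseteq I]\le2\eta$.*

*Proof.* Draw two independent requests conditioned on $P\subseteq I$. For each $(t,s)\in P$, the layout with the smaller $\kappa_t$ $1$-serves level $t$ of the other. Hence one of the two layouts serves weight at least $\nu/4$ of the other request, and so satisfies it. By symmetry, the first layout satisfies the second request with probability at least $1/2$. Some fixed layout therefore satisfies at least half of the conditional distribution. ∎

In particular, $I$ contains a cell of weight more than $\nu$ with probability $O(\ell^2)\,\eta$.

**Substitute blocks.** Call a cell $e=(t,s)$ *common* if $\Pr[e\in I]\ge\theta_e$. For such a cell, let $k_e$ be an integer median of $\kappa_t$ conditioned on $e\in I$. Let $I^+$ consist of the common cells of $I$ with $\kappa_t\ge k_e$. By (3) and (4), $\mathbb E\,s(I^+)\ge h$. Since $s(I^+)\le8h$,
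$$\Pr[s(I^+)\ge h/2]\ge1/16.\tag{5}$$

From now on, all cells are common. For $e=(t,s)$, let $R_e$ be the level-$t$ block of a request drawn conditioned on $e\in I$ and $\kappa_t\le k_e$. It has at most $k_e$ disks and value at least $2^{t-2}$. The conditioning event has probability at least $\theta_e/2$. The blocks of one request cover no slot twice, so
$$\sum_e\theta_e\Pr[R_e\text{ covers }j]\le2\quad\text{for every slot }j.$$
Let $K(e,e')\in[0,1]$ be the expected fraction of the value of $R_e$ that lies in disks whose centers are covered by an independent $R_{e'}$. Then
$$\sum_{e'}\theta_{e'}K(e,e')\le2\quad\text{for every }e.\tag{6}$$

**Predictable requests.** Put $r=\log\alpha$ and $M=\lceil32\nu/r\rceil$, so that $rM=O(\nu+\log\ell)$. For a set $\Lambda$ of at most $M$ cells, let $f_\Lambda(e')=1$ if $e'\in\Lambda$, and otherwise let
$$f_\Lambda(e')=\min\Big\{1,\ \frac r\alpha\sum_{e\in\Lambda}K(e,e')\Big\}.$$
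By (6), $\sum_e4^{-s_e}f_\Lambda(e)\le M+2rM\le3rM$. Therefore
$$\sum_{P:\,s(P)\le2\nu}\ \prod_{e\in P}f_\Lambda(e)\le16^\nu\prod_e\big(1+4^{-s_e}f_\Lambda(e)\big)\le16^\nu\exp(3rM).\tag{7}$$

Call a request *predictable* if some $\Lambda\subseteq I^+$ with $|\Lambda|\le M$ has
$$\psi(\Lambda):=\sum_{e\in I^+}s_ef_\Lambda(e)\ge\nu.$$

**Claim 4.4.** *The probability that the request is predictable and has no cell of weight more than $\nu$ is at most $\ell^{O(1)}2^{O(\nu)}\,\eta$.*

*Proof.* We use the Paley–Zygmund inequality in the form $\Pr[Z\ge a]\ge(\mathbb EZ-a)^2/\mathbb EZ^2$, for $Z\ge0$ and $0\le a\le\mathbb EZ$.

Take such a request and a witness $\Lambda$, and write $\psi=\psi(\Lambda)$. Sample each $e\in I^+$ independently with probability $f_\Lambda(e)$. The sampled weight has mean $\psi\ge\nu$ and variance at most $\nu\psi\le\psi^2$. So it is at least $\nu/2$ with probability at least $1/8$. The sample then contains a set of weight between $\nu/2$ and $2\nu$. By a union bound,
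$$\sum_{P\subseteq I^+:\ \nu/2\le s(P)\le2\nu}\ \prod_{e\in P}f_\Lambda(e)\ge\frac18.$$
Now take the expectation over requests. By Claim 4.3 and (7), a fixed $\Lambda$ is the witness of such a request with probability at most $16\eta\cdot16^\nu\exp(3rM)$.

It remains to count witnesses. A witness is determined by its set of levels and by the partial sums of its weights, taken in order of level. These are two sets of at most $M$ integers in $[0,8\ell]$. Since $\ell/M\le\alpha^2\log^2\alpha$, the number of witnesses is at most
$$\binom{\lfloor9\ell\rfloor+M}{M}^2=\alpha^{O(M)}=2^{O(rM)}.$$
Multiplying the two bounds proves the claim. ∎

Suppose that, with probability at least $1/32$, the request is predictable or has a cell of weight more than $\nu$. Then the lemma follows from the two claims. Otherwise, by (5), the request is *good* with probability at least $1/32$. This means that it is not predictable, all its weights are at most $\nu$, and $s(I^+)\ge h/2$.

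**Claim 4.5.** *A good request has a set $I'\subseteq I^+$ with $s(I')\ge h/4$ and $\sum_{e'\in I'}K(e,e')\le\alpha/16$ for every $e\in I'$.*

*Proof.* Start with $\Lambda=\varnothing$, and maintain $I'=\{e\in I^+:f_\Lambda(e)<1/2\}$. While some $e\in I'$ violates the required inequality, add $e$ to $\Lambda$. This raises $f_\Lambda(e')$ by at least $rK(e,e')/(2\alpha)$ for every $e'\in I'$, so it raises $\psi(\Lambda)$ by more than $r/32$.

The request is not predictable, so the process stops before $M$ steps, with $\psi(\Lambda)<\nu$. At that point $s(I^+\setminus I')\le2\psi(\Lambda)<2\nu\le h/4$. ∎

**The random layout.** Activate each common cell $e$ independently with probability $\theta_e/32$, and draw an independent $R_e$ for each active cell. Retain a disk if no disk of another active cell covers its center. Let $S$ be the layout given by (D2), or $S^\circ$ if nothing is retained. This experiment does not depend on the request to be satisfied. It suffices to show that it satisfies each good request with probability $\Omega(2^{-O(\nu)})$.

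Fix a good request and its set $I'$. Consider a modified experiment in which the cells of $I'$ are activated with probability $1/\alpha$ instead. Condition on $e=(t,s)\in I'$ being active. By Claim 4.5 and (6), the expected fraction of the value of $R_e$ that is lost is at most $1/16+1/16$. So with probability at least $3/4$, at least half of it is retained. In that case, since $k_e\le\kappa_t$,
$$T_{\kappa_t}(S)\ge T_{k_e}(S)\ge2^t/16.$$

Let $X$ be the weight of the active cells of $I'$. Let $X'\le X$ be the weight of those that retain at least half their value. Then $\mu=\mathbb EX$ lies in $[\nu/4,8\nu]$, and
$$\mathbb EX'\ge3\mu/4,\qquad\mathbb EX'^2\le\mu^2+\nu\mu\le5\mu^2.$$
Paley–Zygmund gives $\Pr[X'\ge\mu/4]\ge1/20$, and Markov's inequality gives $\Pr[X>40\mu]\le1/40$. With probability at least $1/40$, the modified experiment therefore satisfies the request and has $X\le320\nu$.

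Finally, compare the two experiments. For any outcome, the ratio of its original probability to its modified probability is at least
$$\prod_{e\in I'\text{ active}}\frac{4^{-s_e}}{32}\ge128^{-X},$$
because inactive cells contribute factors of at least $1$. The original experiment thus satisfies the request with probability at least $128^{-320\nu}/40$. Averaging over requests gives $\eta\ge128^{-320\nu}/1280$, which proves Lemma 4.2. ∎

## 5 Lower Bounds in the Euclidean Plane

In this section we obtain both terms of $\Phi$ from one family of pages. The bounds use no computational assumption.

**Theorem 5.1.** *For $1\le p\le m$, there is a page with at most $m$ unit-weight slots in the Euclidean plane, of diameter $1$, on which every random menu of $p$ layouts has ratio $\Omega(\ell/(p\log\ell))$. For $2\le p\le m$, there is also such a page on which the ratio is $\Omega(\sqrt{\chi/\log(2\chi)})$.*

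**The page.** Fix positive integers $r$ and $s$, and let $B=16s$. For each *scale* $g\in[rs]$, put
$$k_g=B^{4g},\qquad a_g=B^{-3g},\qquad V_g=k_ga_g=B^g,\qquad D_g=B^{2\min(g,r)}.$$
For $c\in[r]$, let $G_c=\{c,c+r,\dots,c+(s-1)r\}$. *Region* $c$ consists of the slots
$$(2^{-c},0)+\sum_{g\in G_c}a_g\xi_g,\qquad\xi_g\in\{0,\dots,D_g-1\}^2.$$
The union of the regions has diameter less than $1$. Add one slot to their left so that the diameter is exactly $1$. There are at most $2B^{4rs}+1$ slots.

For $g\in G_c$, a *$g$-cluster* is obtained by fixing $\xi_{g'}$ for all $g'\le g$ in $G_c$. Region $c$ splits into $k_g$ such clusters, all of the same size. The *parent* of a $g$-cluster is the $(g-r)$-cluster containing it, or the whole region if $g\le r$.

We measure distances in the maximum norm, which underestimates Euclidean distances by a factor of at most $\sqrt2$. Since $D_{g+r}a_{g+r}\le a_g/B$, induction from the finest scale shows that a $g$-cluster has diameter less than $a_g/B$, and that its parent has diameter less than $D_ga_g$. In particular, region $c$ has diameter less than $B^{-c}$, and is at distance at least $2^{-c}/4$ from the other regions. It follows that each $g$-cluster is at distance at least $a_g/2$ from all slots outside it.

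The next lemma says that the scales of one region must share a single unit of space.

**Lemma 5.2.** *For every layout $S$ there are numbers $\sigma_g\ge0$ with $\sum_{g\in G_c}\sigma_g\le1$ for every $c$, such that*
$$T_{k_i}(S)/V_i=O(\sigma_i+1/B)\quad\text{for every scale }i.$$

We first derive the theorem.

*Proof of Theorem 5.1.* Choose $i_c\in G_c$ uniformly and independently for each $c$, and define
$$w_k=\sum_{c=1}^r\frac{\mathbf 1[k\le k_{i_c}]}{V_{i_c}},\qquad\text{so that}\qquad\mathsf{SW}(S,w)=\sum_{c=1}^r\frac{T_{k_{i_c}}(S)}{V_{i_c}}.$$
Taking one slot from every $i_c$-cluster of every region $c$ shows that $\mathsf{OPT}(w)\ge r/2$.

For a fixed layout $S$, Lemma 5.2 gives $\mathsf{SW}(S,w)=O(X_S+r/s)$, where $X_S=\sum_c\sigma_{i_c}$. This is a sum of independent variables in $[0,1]$, and $\mathbb EX_S\le r/s$. Hence $\mathbb E\exp(X_S)\le\exp(2r/s)$. For a menu $\mathcal M$ of $p$ layouts, we bound the maximum by a sum, either directly or after exponentiating, and obtain
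$$\mathbb E\max_{S\in\mathcal M}\mathsf{SW}(S,w)=O\Big(\min\Big\{\frac{pr}s,\ \frac rs+\ln p\Big\}\Big).\tag{8}$$
By averaging, (8) also holds for a random menu.

For the first bound, take $r=1$ and the largest $s$ for which the page has at most $m$ slots. Then $s=\Theta(\ell/\log\ell)$, and (8) gives ratio $\Omega(s/p)$.

The second bound is trivial when $\chi$ is bounded. Otherwise take $r=s\lceil\log p\rceil$, again with $s$ as large as possible. Then $s=\Theta(\sqrt{\chi/\log(2\chi)})$, and (8) gives ratio $\Omega(s)$. ∎

The distribution of $w$ in this proof does not depend on the menu. The case $p=1$ therefore gives the lower bound for correlated bids stated after Result 1.1. The matching upper bound comes from Theorem 2.2, by fixing whichever of $S$ and $S^\circ$ has the larger expected welfare.

*Proof of Lemma 5.2.* The extra slot contributes at most $1\le V_i/B$, and removing it only helps the other slots. So we may assume that it is not in $S$.

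Call a slot of $S$ *lonely* if it is the only slot of $S$ in its region. If $S$ meets a later region, a lonely slot in region $c$ has a neighbor within distance $2\cdot2^{-c}$. This applies to all lonely slots except at most one. So the lonely slots contribute $O(1)=O(V_i/B)$ in total.

For any other slot $j\in S$, let $g=g(j)$ be the least scale of its region at which $j$ is the only slot of $S$ in its cluster. Write its nearest-neighbor distance as $t_ja_g$. The parent contains another slot of $S$, so $1/2\le t_j<D_g$.

Consider the $g$-clusters in that parent whose index $\xi_g$ differs from that of $j$ by at most $\lfloor t_j/4\rfloor$ in each coordinate. There are at least $t_j^2/16$ of them. All their slots are at distance less than $(t_j/4+1/B)a_g\le t_ja_g/2$ from $j$. So the open ball around $j$ of half its nearest-neighbor distance contains at least a $t_j^2/(16k_g)$ fraction of the region. These balls are pairwise disjoint. Hence the numbers
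$$\sigma_g=\sum_{j:\,g(j)=g}\frac{t_j^2}{16k_g}$$
satisfy $\sum_{g\in G_c}\sigma_g\le1$.

Since $t_j\le2t_j^2$, the nearest-neighbor distances of the slots with $g(j)=g$ sum to at most $32\sigma_gV_g$. By Cauchy–Schwarz, any $k_i$ of them sum to at most $a_g\sqrt{16k_ik_g}=4V_iB^{i-g}$. We use the first bound for $g\le i$ and the second for $g>i$, and get
$$\frac{T_{k_i}(S)}{V_i}=O\Big(\sigma_i+\sum_{g\ne i}B^{-|g-i|}+\frac1B\Big)=O\Big(\sigma_i+\frac1B\Big).\qquad∎$$

## References

- **[AWZ26]** G. Aggarwal, Y. Wang and M. Zhao. Online advertising with spatial interactions. arXiv:2602.12481, 2026.
- **[Bar12]** A. Barvinok. Thrifty approximations of convex bodies by polytopes. arXiv:1206.3993, 2012.
- **[BCKKK14]** Y. Bachrach, S. Ceppi, I. A. Kash, P. Key and D. Kurokawa. Optimising trade-offs among stakeholders in ad auctions. arXiv:1404.5127, 2014.
- **[BGMS16]** A. Bhaskara, M. Ghadiri, V. Mirrokni and O. Svensson. Linear relaxations for finding diverse elements in metric spaces. NeurIPS, 2016.
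- **[CS19]** D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC, 2019.
- **[GM06]** A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. Algorithmica, 2006.
- **[GMS23]** S. Gupta, J. Moondra and M. Singh. Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230, 2023.
- **[Kel97]** F. Kelly. Charging and rate control for elastic traffic. European Transactions on Telecommunications, 1997.
- **[MN23]** S. Mahabadi and S. Narayanan. Improved diversity maximization algorithms for matching and pseudoforest. APPROX, 2023.
- **[NR07]** N. Nisan and A. Ronen. Computationally feasible VCG mechanisms. Journal of Artificial Intelligence Research, 2007.

## A Omitted Proof from Section 2

*Proof of Theorem 2.1.* By (1), the ratio of a single layout $S$ is $\max_{k\le m}\mathsf{OPT}_k/T_k(S)$.

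If $\mathsf{OPT}_m\le\sqrt m$, then $S^\circ$ has ratio at most $\sqrt m$. Otherwise take a layout $S$ attaining $\mathsf{OPT}_m$. For every $k\le m$,
$$T_k(S)\ge\frac km\,T_m(S)\ge\frac k{\sqrt m}\ge\frac{\mathsf{OPT}_k}{\sqrt m}.$$

For the lower bound, take $m-1$ slots of weight $1$ at pairwise distance $1/\sqrt{m-1}$. Add one slot of weight $0$ at distance $1$ from all of them. Then $\mathsf{OPT}_1=1$ and $\mathsf{OPT}_m=\sqrt{m-1}$. A layout with at most one unit-weight slot has $T_m\le1$. Every other layout has $T_1=1/\sqrt{m-1}$. In both cases the ratio is at least $\sqrt{m-1}$. ∎
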